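# Exact reduced-order models for parametrized Optimal Transport: how many snapshots?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnet-Weill, Ehrlacher and Nenna reduce a parametrized discrete optimal transport problem by restricting the plan to the cone generated by precomputed optimal plans, called snapshots. Finitely many snapshots make this model exact, and we ask how many. We consider the quadratic cost, a fixed source with $p$ atoms, and a target with $q\le p$ atoms whose weights move along a segment. On the line, the worst case is exactly $(p-1)(q-1)+2$. In the plane it is $(1+p/q)^{\Theta(q)}$. In dimension three it is $\Theta(p^{q-1})$ for fixed $q$, an order which suffices to cover all targets at once. Approximation does not remove the difficulty: a planar problem with $O(\log(1/\varepsilon))$ points can require $\varepsilon^{-1/2}/64$ snapshots at accuracy $\varepsilon$. Finally, on a color grid with $N^3$ bins, every positive source histogram admits two palettes whose mixtures require $2^{\Omega(N^{3/2})}$ snapshots.

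## Notations

- Measures on a finite set are identified with vectors, and $\langle\cdot,\cdot\rangle$ is the usual scalar product.
- The Euclidean norm is $|\cdot|$, and $\|\mathbf C\|_\infty$ is the largest entry of a cost matrix $\mathbf C$.
- For a vector $z$, $\operatorname{osc} z=\max z-\min z$.
- The *pieces* of a convex piecewise affine function on an interval are its maximal intervals of affinity. Their number is the number of its distinct slopes.

## 1 Introduction

A reduced-order model is useful when it is much smaller than the problem it replaces. Its size is expected to depend mainly on the number of parameters, and only weakly on the underlying discretization. For discrete Optimal Transport (OT), this expectation can be tested in a sharp form: the optimal value is piecewise affine in the marginals, so a finite training set can remove the error altogether. This paper studies the size of the smallest such training set.

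**Reduced bases and Optimal Transport.** Reduced basis methods approximate a family of solutions by combining a few of its members, and their convergence is usually compared with Kolmogorov widths [4]. Versions in Wasserstein spaces were developed in [11] and further analyzed in [10]. For smooth parametrized transport problems, exponential convergence was observed numerically in [13].

The model considered here is due to Bonnet-Weill, Ehrlacher and Nenna [5]. Their marginals are mixtures of given histograms, and their reduced plans are nonnegative combinations of snapshots. They prove existence of reduced solutions, derive a posteriori bounds, and apply the method to color transfer with mixtures of two palettes. They do not bound the number of snapshots needed for a given accuracy or for exactness.

**Parametric linear programming.** The value of a linear program can have exponentially many pieces along a segment [15]. For minimum cost flows, this goes back to Zadeh [19] and Carstensen [7]. Disser and Skutella [9] gave a particularly simple counting network, while random perturbations of the arc costs lead to polynomial bounds for the successive shortest path algorithm [6]. Exponential examples are also known for minimum cuts [7, 14], and superpolynomial ones for shortest paths in planar graphs [12].

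**The quadratic cost in fixed dimension.** These constructions choose their graphs and costs freely. In contrast, the matrix $|x_i-y_j|^2$ of points in $\mathbb R^D$ has rank at most $D$ after row and column terms are removed, and every pair $(i,j)$ is available to the plan. On a regular grid, the cost cannot be chosen at all. We know of no earlier superpolynomial lower bound for the quadratic cost in fixed dimension.

**Contributions of this work.** Let $S_D(p,q)$ be the worst-case number of snapshots needed for exactness in $\mathbb R^D$, with at most $p$ source points, at most $q$ target points and one mixing parameter.

- (i) We show that $S_1(p,q)=(p-1)(q-1)+2$, whereas $\log S_2(p,q)\asymp q\log(1+p/q)$ for all $p\ge q\ge2$. The planar example is explicit, and its value interpolates a parabola. As a consequence, the reduced model can be exponentially larger than the high-fidelity one even at a positive tolerance.
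- (ii) For fixed $q$ and $D\ge3$, we show that $S_D(p,q)\asymp p^{q-1}$. The whole $(q-1)$-dimensional simplex of targets needs only $O(p^{q-1})$ snapshots. Thus, in the worst case, passing from $q-1$ parameters to one saves only a constant factor. We are not aware of this lower bound even for arbitrary costs.
- (iii) On the regular grid of side $N$, for every positive source, we obtain the lower bounds $N^{\Omega(\log N)}$ in dimension two and $2^{\Omega(N^{3/2})}$ in dimension three.

The grid bounds are not claimed to be optimal. For fixed $q$, we also leave open the exact exponent of $p$ in the plane, which lies between $\lfloor q/2\rfloor$ and $q-1$.

**Outline.** Section 2 characterizes exact training sets and gives the upper bounds. Section 3 realizes network flow problems as quadratic transport problems. Section 4 proves the lower bounds for point clouds, and Section 5 treats regular grids.

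## 2 High-fidelity problem and exact reduced-order models

### 2.1 Presentation of the problem

We first recall the model of [5] in the case of a fixed source, and then identify the snapshots that an exact model must contain.

Let $X,Y\subset\mathbb R^D$ have $p$ and $q$ points, let $\mathbf C_{ij}=|x_i-y_j|^2$, and fix a probability vector $\mu$ on $X$. For a probability vector $\nu$ on $Y$, the high-fidelity value is

$$
W(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\langle\pi,\mathbf C\rangle
=\max_{\varphi_i+\psi_j\le \mathbf C_{ij}}\ \langle\varphi,\mu\rangle+\langle\psi,\nu\rangle, \tag{1}
$$

where $\Pi(\mu,\nu)$ is the set of nonnegative matrices with these marginals.

The target ranges over a polytope $\mathcal Q$ of probability vectors. Choose training targets $\nu^1,\dots,\nu^R\in\mathcal Q$ and an optimal plan for each. Restricting (1) to the cone generated by these plans gives

$$
W_R(\nu)=\inf\Big\{\sum_r\beta_rW(\mu,\nu^r):\ \beta\ge0,\ \sum_r\beta_r\nu^r=\nu\Big\}. \tag{2}
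$$

The constraint forces $\sum_r\beta_r=1$, so the first marginal is automatically correct. This is the semi-reduced primal model of [5]. It agrees with their fully reduced model for the test spaces of [5, Section 3.4], which are the ones used in their experiments.

We call the model *exact* if $W_R=W(\mu,\cdot)$ on $\mathcal Q$. Our main case is a segment: for $\nu_0\ne\nu_1$, we write

$$
\nu_t=(1-t)\nu_0+t\nu_1,\qquad I(t)=W(\mu,\nu_t),\qquad 0\le t\le1.
$$

Thus $S_D(p,q)$ is the maximum, over all such data with $|X|\le p$ and $|Y|\le q$, of the smallest size of an exact training set.

**Proposition 2.1.** *The model is exact if and only if every vertex of the epigraph of $W(\mu,\cdot)$ over $\mathcal Q$ lies above a training target. For a segment, the smallest exact training set has one more element than $I$ has pieces.*

*Proof.* The epigraph is a polyhedron, equal to the convex hull of its vertices plus the upward vertical ray. By (2), the epigraph of $W_R$ is the convex hull of the points $(\nu^r,W(\mu,\nu^r))$ plus the same ray. These points belong to the first epigraph, so the two sets coincide exactly when they include all its vertices. ∎

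**Remark 2.2.** Other test spaces in the fully reduced model do not help with exactness. For training parameters $t_r$, every tested constraint is a linear combination of $\sum_r\beta_r=1$ and $\sum_r\beta_rt_r=t$. If the tested constraints have rank two, we recover (2). Otherwise they reduce to one equation $\sum_r\beta_r\ell(t_r)=\ell(t)$ with $\ell$ affine. The reduced value is then positively homogeneous in $\ell(t)$, so it has at most two pieces.

### 2.2 Upper bounds and the one-dimensional case

**Proposition 2.3.** *A segment needs at most $\binom{p+q-2}{q-1}+1$ snapshots. The simplex of all probability vectors on $Y$ needs at most $\binom{p+q-1}{q-1}$.*

*Proof.* Modulo the shift $(\varphi+s,\psi-s)$, the dual polyhedron in (1) has at most $\binom{p+q-2}{q-1}$ vertices [2]. The function $I$ is the maximum of the corresponding affine functions, which proves the first bound.

For the second, a vertex of the epigraph lies above the unique minimizer of $W(\mu,\nu)-\langle\psi,\nu\rangle$, for all $\psi$ in a nonempty open set. Choose $\psi$ in this set so that $y\mapsto|x-y|^2-\psi(y)$ has a unique minimizer $T(x)$ for each $x\in X$. The minimizing target is then $T_\#\mu$.

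Suppose two distinct maps $T,T'$ obtained in this way have fibers of the same cardinalities. Summing the inequalities that define $T$ gives

$$
\sum_x|x-T(x)|^2<\sum_x|x-T'(x)|^2,
$$

and those defining $T'$ give the opposite inequality. Hence $T$ is determined by its fiber cardinalities, for which there are $\binom{p+q-1}{q-1}$ choices. ∎

**Proposition 2.4.** *For $p,q\ge2$, we have $S_1(p,q)=(p-1)(q-1)+2$.*

*Proof.* Order the points increasingly, and let $F_i$ and $G_j(t)$ be the cumulative masses of $\mu$ and $\nu_t$. The monotone plan is optimal, and its entry $\pi_{ij}$ is the length of $[F_{i-1},F_i]\cap[G_{j-1}(t),G_j(t)]$. It is affine in $t$ as long as none of the functions $G_j(t)-F_i$, with $1\le i<p$ and $1\le j<q$, changes sign. Each changes sign at most once, which gives the upper bound.

For equality, take $F_i=i/p$ and $G_j(t)=j\delta+(1-q\delta)t$ for $1\le j<q$, with $0<\delta<1/(pq)$. All the crossings occur at distinct times in $(0,1)$. When $G_j$ crosses $F_i$, the slope of $I$ increases by

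$$
2(1-q\delta)(x_{i+1}-x_i)(y_{j+1}-y_j)>0.
$$

Each crossing therefore starts a new piece. ∎

## 3 From network flows to quadratic transport problems

In this section, we represent the nodes of a network by target points and its arcs by source points. The combinatorial transformation is classical [1]. In our setting the geometry must, in addition, prevent each source from using any other target.

A *network* has finitely many nodes and arcs, with parallel arcs allowed. An arc $e$ has a tail $e^-$, a head $e^+\ne e^-$, a capacity $m_e>0$ and a cost $\gamma_e\in\mathbb R$. A flow $0\le f_e\le m_e$ meets the demand $b$ if inflow minus outflow equals $b$ at every node. Let $\Phi(b)$ be the least value of $\sum_e\gamma_ef_e$ among these flows.

A function $u$ on the nodes *certifies* $f$ if

$$
f_e=m_e\ \text{ when } u(e^+)-u(e^-)>\gamma_e,\qquad
f_e=0\ \text{ when } u(e^+)-u(e^-)<\gamma_e. \tag{3}
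$$

By linear programming duality, a feasible flow is optimal exactly when it has a certificate. Only finitely many sign patterns occur in (3), so a finite set of certificates serves all feasible demands. If one $u$ certifies flows for both $b$ and $b'$, these flows differ only on arcs with $u(e^+)-u(e^-)=\gamma_e$. Consequently,

$$
\Phi(b')-\Phi(b)=\langle u,b'-b\rangle. \tag{4}
$$

**Lemma 3.1.** *Consider a network with node set $Y\subset\mathbb R^D$ and an affine family of demands $b(t)$, $0\le t\le1$, met by flows with certificates $u_t$. Suppose that $\eta>0$ and points $x_e\in\mathbb R^D$ satisfy, for all $e$ and $t$:*

*(a) $|x_e-e^+|^2-|x_e-e^-|^2=\eta\gamma_e$;*

*(b) the minimum over $y\in Y$ of $|x_e-y|^2-\eta u_t(y)$ is attained at an endpoint of $e$.*

*Set $M=\sum_em_e$ and*

$$
\mu=\frac1M\sum_em_e\delta_{x_e},\qquad
\nu_t=\frac1M\Big(\sum_em_e\delta_{e^-}+b(t)\Big).
$$

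*Then $\nu_t$ is a probability vector and $W(\mu,\nu_t)=\mathrm{const}+\frac\eta M\Phi(b(t))$.*

*Proof.* Let $f$ be the certified flow at time $t$. Send mass $f_e/M$ from $x_e$ to $e^+$, and mass $(m_e-f_e)/M$ from $x_e$ to $e^-$. This plan has the stated marginals and, by (a), the stated cost.

Put $\psi=\eta u_t$ and $\varphi(x)=\min_y(|x-y|^2-\psi(y))$. By (a), (b) and (3), every endpoint receiving positive mass from $x_e$ attains this minimum. Complementary slackness in (1) shows that the plan is optimal. ∎

**Corollary 3.2.** *Suppose that, for each arc $e$, there is a point $\xi_e$ whose nearest points in $Y$ are exactly $e^-$ and $e^+$. Then Lemma 3.1 applies to every affine family of feasible demands.*

*Proof.* Take

$$
x_e=\xi_e-\eta\gamma_e\frac{e^+-e^-}{2|e^+-e^-|^2},
$$

which gives (a). Choose the certificates from a finite set. Then (b) holds for all sufficiently small $\eta$. ∎

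## 4 Lower bounds for point clouds

We begin with a planar construction, keeping track of its constants in order to treat approximation as well. We then give a different construction, which attains the optimal exponent in dimension three.

### 4.1 A planar family whose value interpolates a parabola

Fix integers $B\ge2$ and $n\ge1$, and put $\rho_r=r-(B+1)/2$ for $1\le r\le B$. Our network has nodes $y_k^-,y_k^+$ for $1\le k\le n$, and the following arcs.

- At level $1$, for each $r$, there is an arc $y_1^-\to y_1^+$ of capacity $1$ and cost $\rho_r$.
- At level $k\ge2$, for each $r$ and with $\sigma=(-1)^{r-1}$, there is a pair of arcs $y_k^-\to y_{k-1}^{-\sigma}$ and $y_{k-1}^{\sigma}\to y_k^+$. Both have capacity $B^{k-1}$ and cost $\rho_rB^{k-1}/2$.

This is a base-$B$ variant of the counting network of [9]. We send $s\in[0,B^n]$ units from $y_n^-$ to $y_n^+$.

**Lemma 4.1.** *Let $1\le j\le B^n$ be an integer and $\lambda=j-(B^n+1)/2$. There is a single $u$ which certifies a flow for every $s\in[j-1,j]$, and which satisfies*

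$$
u(y_n^\pm)=\pm\lambda/2,\qquad |u(y_k^\pm)|\le B^k/4\quad(1\le k\le n).
$$

*Proof.* For $n=1$, saturate the first $j-1$ arcs and put the remaining flow on arc $j$.

For $n\ge2$, set $A=B^{n-1}$ and write $j=(r-1)A+i$ with $1\le i\le A$. Put

$$
\theta=s-(r-1)A,\qquad \lambda'=i-(A+1)/2,\qquad \sigma=(-1)^{r-1}.
$$

Then $\theta\in[i-1,i]$ and $\lambda=\rho_rA+\lambda'$. At level $n$, saturate the pairs $1,\dots,r-1$, put $\theta$ on both arcs of pair $r$, and leave the others empty.

The lower levels must now carry $\theta$ units from $y_{n-1}^-$ to $y_{n-1}^+$ if $r$ is odd, and $A-\theta$ units if $r$ is even. The induction hypothesis, applied with index $i$ or $A+1-i$, provides flows and a certificate with $u(y_{n-1}^\pm)=\pm\sigma\lambda'/2$.

Set $u(y_n^\pm)=\pm\lambda/2$, noting that $|\lambda|\le B^n/2$. On either arc of pair $r'$, with $\sigma'=(-1)^{r'-1}$,

$$
u(e^+)-u(e^-)-\gamma_e=\tfrac12\big[(r-r')A+(1-\sigma\sigma')\lambda'\big].
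$$

This vanishes for $r'=r$. Otherwise it has the sign of $r-r'$, since $2|\lambda'|<A$. Thus (3) holds. ∎

We now place the nodes alternately on the two coordinate axes.

**Theorem 4.2.** *There is a planar family with $|X|\le(2n-1)B$ and $|Y|=2n$, in which only two target weights vary, such that $I$ is the piecewise affine interpolant of*

$$
t\longmapsto I(0)+\kappa\,t(t-1)
$$

*at the multiples of $B^{-n}$, where $\kappa\ge\|\mathbf C\|_\infty/768$. In particular, exactness requires $B^n+1$ snapshots.*

*Proof.* Let $w_k=(2^{k/2},0)$ for even $k$ and $w_k=(0,2^{k/2})$ for odd $k$. Set $y_k^\pm=\pm w_k$.

*Step 1: reference points.* An arc $e$ of level $k\ge2$ has endpoints $a=\pm w_k$ and $a'=\pm w_{k-1}$. Put $\xi_e=\frac78a+\frac54a'$. Since $a\perp a'$,

$$
|\xi_e-y|^2-|\xi_e-a|^2=
\begin{cases}
2^k(\theta-1)(\theta-\frac34),& y=\theta a,\\[2pt]
2^{k-1}(\theta-1)(\theta-\frac32),& y=\theta a'.
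\end{cases}
$$

Both endpoints are therefore at the same distance from $\xi_e$. Every other node has one of these two forms, with $\theta\le\frac12$ or $\theta\ge2$. In that range,

$$
(\theta-1)(\theta-\tfrac34)\ge\tfrac18\max(1,\theta^2),\qquad
(\theta-1)(\theta-\tfrac32)\ge\tfrac18\max(4,\theta^2).
$$

Hence every node $y=y_j^\pm$ which is not an endpoint of $e$ satisfies

$$
|\xi_e-y|^2-|\xi_e-a|^2\ge\tfrac18\,2^{\max(j,k)}. \tag{5}
$$

For an arc of level $1$, take $\xi_e=0$ and $a=w_1$. Its endpoints are again equidistant from $\xi_e$, and (5) holds because its left side is $2^j-2$ with $j\ge2$.

*Step 2: source points.* Put $\eta=\frac1{16}(2/B)^n$. An arc of level $k$ has $|\gamma_e|\le B^k/2$. Since $B\ge2$, we get

$$
\eta|\gamma_e|\le 2^k/32,\qquad \eta|u(y_k^\pm)|\le2^k/64
$$

for all the certificates of Lemma 4.1.

For such an arc, $w_k\cdot(e^+-e^-)\ge2^k$. Condition (a) of Lemma 3.1 can therefore be met by $x_e=\xi_e+\tau_ew_k$ with $|\tau_e|\le1/64$. Replacing $\xi_e$ by $x_e$ changes the left side of (5) by at most

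$$
2|\tau_e|\,|w_k\cdot(y-a)|\le 2^{\max(j,k)}/16.
$$

Also, $\eta|u(y)-u(a)|\le2^{\max(j,k)}/32$. As $\frac1{16}+\frac1{32}<\frac18$, condition (b) holds.

*Step 3: the value.* By (4) and Lemma 4.1, the flow cost has slope $j-(B^n+1)/2$ on $[j-1,j]$. Its increment between $s=0$ and $s=j$ is thus $j(j-B^n)/2$. Lemma 3.1, with $s=tB^n$, gives the stated interpolant with $\kappa=\eta B^{2n}/(2M)$.

Finally, $M=B+2\sum_{k=2}^nB^k\le4B^n$, so $\kappa\ge2^n/128$. All targets satisfy $|y|^2\le2^n$, and all sources satisfy

$$
|x_e|^2\le\big((57/64)^2+25/32\big)2^n<2^{n+1}.
$$

Hence $\|\mathbf C\|_\infty\le6\cdot2^n$. ∎

**Corollary 4.3.** *For $D\ge2$ and $p\ge q\ge2$,*

$$
(1+p/q)^{q/10}\le S_D(p,q)\le(1+p/q)^{3q}.
$$

*Proof.* Take $n=\lfloor(q+2)/4\rfloor$ and $B=\lfloor2p/q\rfloor$. Then $2n\le q$, $(2n-1)B\le p$ and $n\ge q/5$. Since $B\ge\max(2,p/q)$, we also have $B^2\ge1+p/q$. Theorem 4.2 gives the lower bound.

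By Proposition 2.3, $S_D(p,q)\le\binom{p+q}{q}\le(e(1+p/q))^q$, and $e\le(1+p/q)^2$. ∎

### 4.2 Consequence for approximate reduced-order models

**Corollary 4.4.** *For $0<\varepsilon<1/2$, there is a planar family with $O(\log(1/\varepsilon))$ points for which*

$$
\max_t\big(W_R(\nu_t)-I(t)\big)\le\varepsilon\|\mathbf C\|_\infty
$$

*requires $R\ge\varepsilon^{-1/2}/64$. Conversely, $O(\varepsilon^{-1/2})$ snapshots suffice for every segment of targets.*

*Proof.* Use Theorem 4.2 with $B=2$ and $n=\lceil\frac12\log_2(1/\varepsilon)\rceil$. The lower bound is immediate if $R>2^{n-1}$, so assume $R\le2^{n-1}$.

Feasibility forces $0$ and $1$ to be training parameters, and $W_R(\nu_t)$ is then the piecewise affine interpolant of $I$ on the training set. Two consecutive training parameters are at least $1/R$ apart. The function $I$ lies above the parabola and within $\kappa4^{-n}/4$ of it. At the midpoint of these two parameters, the error is therefore at least

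$$
\frac\kappa4\big(R^{-2}-4^{-n}\big)\ge\frac{3\kappa}{16R^2}\ge\frac{\|\mathbf C\|_\infty}{4096R^2}.
$$

The converse is the classical rate for convex interpolation [17]. At a dual vertex, every target belongs to a tight constraint, so $\operatorname{osc}\psi\le\|\mathbf C\|_\infty$. Hence $|I'|\le\|\mathbf C\|_\infty$. Train at the multiples of $1/m$, and at one point where $I'$ reaches or crosses each multiple of $\|\mathbf C\|_\infty/m$ within its range of variation. These $O(m)$ points give an error of at most $\|\mathbf C\|_\infty/m^2$. ∎

**Remark 4.5.** The high-fidelity problem in this example has only $O(\log^2(1/\varepsilon))$ unknowns. It is a small linear program describing a polygon with exponentially many sides, as in the approximation of the disk in [3]. The blow-up is specific to snapshots: the cone generated by the $pq$ elementary matrices is always exact.

### 4.3 The optimal exponent in dimension three

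The planar network uses two new nodes to multiply the number of pieces by $B$. The next construction needs only one. The new node repeatedly refills all the old ones, so that the old network runs through the same sequence of solutions $B$ times.

**Lemma 4.6.** *For integers $B,k\ge1$, there are $T_k>0$ and a network with $k$ nodes and $B\binom k2$ arcs with the following property. For $b^k=(1,\dots,1,1-k)$, the function $\theta\mapsto\Phi(\theta b^k)$ is finite on $[0,T_k]$ and has at least $B^{k-1}$ pieces there.*

*Proof.* For $k=1$, take no arcs and $T_1=1$.

Suppose the network on $k$ nodes is given. Write $T=T_k$, and let $g$ be its value function on $[0,T]$. Choose a finite set of certificates for this interval, normalized by $u(k)=0$. Let $\Lambda>0$ exceed the absolute values of all their entries and of all slopes of $g$.

Add a node $k+1$. For each *round* $r=0,\dots,B-1$, add an arc of capacity $kT$ from $k+1$ to every old node $j$. Its cost is $2r\Lambda$ if $j=k$, and $(2r+1)\Lambda$ if $j<k$. This adds $kB$ arcs.

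For $\theta=rkT+s$ with $0\le s\le T$, define a flow as follows:

- saturate all arcs of the rounds before $r$;
- put $ks$ on the arc of round $r$ leading to $k$, and leave the other new arcs empty;
- in the old network, use an optimal flow for $sb^k$.

Each node $j<k$ has net inflow $rkT+s=\theta$. Node $k$ has net inflow $rkT+ks+(1-k)s=\theta$. The flow therefore meets the demand $\theta b^{k+1}$.

Extend the old certificate by $u(k+1)=-2r\Lambda$. On the arcs of round $r'$,

$$
u(e^+)-u(e^-)-\gamma_e=
\begin{cases}
2(r-r')\Lambda,& e^+=k,\\
u(j)+(2(r-r')-1)\Lambda,& e^+=j<k.
\end{cases}
$$

Since $|u(j)|<\Lambda$, condition (3) holds. The new value on this interval is thus

$$
\mathrm{const}+2rk\Lambda s+g(s).
$$

The $B$ intervals have disjoint sets of slopes, because $|g'|<\Lambda$. This gives at least $B^k$ slopes. Set $T_{k+1}=((B-1)k+1)T$. The demands at $0$ and $T_{k+1}$ are feasible, and so are all intermediate ones by convexity. ∎

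**Theorem 4.7.** *For $D\ge3$, $q\ge2$ and $p\ge\binom q2$,*

$$
\left\lfloor\frac{2p}{q(q-1)}\right\rfloor^{q-1}+1\ \le\ S_D(p,q)\ \le\ \binom{p+q-2}{q-1}+1.
$$

*In particular, $S_D(p,q)=\Theta(p^{q-1})$ for fixed $q$.*

*Proof.* The upper bound is Proposition 2.3. For the lower bound, we use the classical fact that Voronoi cells in $\mathbb R^3$ can be pairwise adjacent [8], and verify it directly.

Put $y(\tau)=(\tau,\tau^2,\tau^3)$ and $Y=\{y(1),\dots,y(q)\}$. For $i\ne j$, consider

$$
P(\tau)=(\tau-i)^2(\tau-j)^2\big(\tau^2+2(i+j)\tau+1+3(i+j)^2-2ij\big).
$$

Expanding gives $P(\tau)=\tau^6+\tau^4$ plus a polynomial of degree at most three. We can therefore choose $\xi\in\mathbb R^3$ so that $|y(\tau)-\xi|^2-P(\tau)$ is constant. The last factor of $P$ is positive for $\tau>0$, so the nearest points to $\xi$ in $Y$ are exactly $y(i)$ and $y(j)$.

Corollary 3.2 now applies to every network on $q$ nodes. Apply it to Lemma 4.6 with $k=q$ and $B=\lfloor p/\binom q2\rfloor$, and conclude by Proposition 2.1. ∎

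## 5 Application: color transfer on regular grids

In the color transfer problem of [5], both histograms live on the same regular grid. We therefore take

$$
X=Y=\Gamma_N^D:=\{0,\dots,N-1\}^D
$$

and fix a source $\mu$ with positive entries. Only the two palettes remain to be chosen. We first describe the cost near $\mu$, then encode graph problems in it, and finally choose graphs which produce many pieces.

### 5.1 The cost near the source histogram

Let $\mathrm{Lip}$ be the set of functions on $\Gamma_N^D$ which are $1$-Lipschitz for the $\ell_1$ distance.

**Lemma 5.1.** *If $\sigma$ has zero sum and $\|\sigma\|_1\le\min\mu$, then*

$$
W(\mu,\mu+\sigma)=\max_{\psi\in\mathrm{Lip}}\langle\psi,\sigma\rangle.
$$

*Proof.* On the integer grid, $\|x-y\|_1\le|x-y|^2$. Thus $(-\psi,\psi)$ is admissible in (1) for every $\psi\in\mathrm{Lip}$, which gives one inequality.

By Kantorovich–Rubinstein duality, the right side is the optimal $\ell_1$ transport cost from $\sigma_-$ to $\sigma_+$. Route an optimal plan along shortest grid paths, and let $f(x,y)$ be the total mass crossing the directed unit edge $(x,y)$. The outflow at $x$ is at most $\|\sigma_-\|_1\le\mu(x)$. Send $f(x,y)$ from $x$ to each neighbor $y$, and leave the rest of $\mu(x)$ in place. This plan has marginals $\mu$ and $\mu+\sigma$, and its quadratic cost equals the right side. ∎

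For a directed multigraph $H$ which is connected, loopless and has at least one arc, define

$$
Z(H)=\{z:\ 0\le z_{e^+}-z_{e^-}\le1\ \text{ for every arc } e\}.
$$

We say that $H$ is a *minor* of a grid if its nodes can be represented by disjoint subtrees of the grid, and its arcs by distinct grid edges joining the corresponding trees.

**Lemma 5.2.** *Suppose $H$ is a minor of $\Gamma_m^D$, and $\operatorname{osc}z\le\omega$ on $Z(H)$ for an integer $\omega$. Let $a,b$ be vectors of zero sum on its nodes, and put*

$$
h(t)=\max_{z\in Z(H)}\langle a+tb,z\rangle,\qquad 0\le t\le1.
$$

*If $N\ge(2\omega+2)m$, there are $\nu_0,\nu_1$ arbitrarily close to $\mu$ for which $I$ is a constant plus a positive multiple of $h$.*

*Proof.* Dilate the representation of $H$ by the even integer $L=2\omega+2$. Each of its edges becomes a straight *wire* of $L$ unit steps. We prescribe increments along the wires:

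- on a wire belonging to a tree, all $L$ increments alternate between $+1$ and $-1$;
- on a wire representing an arc, read from tail to head, the first $L-1$ increments are $+1,-1,\dots,+1$, and the last is free.

In both cases the first increment is $+1$. Let $F\subset\mathrm{Lip}$ be the set of functions with these increments. Each $\psi\in F$ takes a common value, denoted $2z_v$, at all the dilated vertices of the tree representing $v$. Along an arc wire, its total increment lies in $[0,2]$. Hence $z\in Z(H)$.

Conversely, every $z\in Z(H)$ defines in this way a function on the wires, with unit increments of absolute value at most $1$ and oscillation at most $2\omega+1$. Two points on one wire, or on wires with a common endpoint, are joined within the wires by a shortest $\ell_1$ path. Disjoint wires are at distance at least $L$. The function is therefore $1$-Lipschitz. It extends to the whole grid by $x\mapsto\min_y(\psi(y)+\|x-y\|_1)$, where $y$ ranges over the wires. Thus $F$ maps onto $Z(H)$.

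Let $\langle g,\psi\rangle$ be the sum of the increments of $\psi$ on the prescribed steps, each multiplied by its prescribed sign. The vector $g$ has zero sum, and its maximizers over $\mathrm{Lip}$ are exactly the elements of $F$. Place $a_v$ and $b_v$ at one dilated vertex of the tree of $v$, obtaining vectors $\tilde a,\tilde b$ on the grid.

Modulo constants, $\mathrm{Lip}$ is a polytope with finitely many vertices. For sufficiently large $\Lambda$, the functional $\Lambda g+\tilde a+t\tilde b$ therefore attains its maximum on $F$ for every $t\in[0,1]$. That maximum is $\mathrm{const}+2h(t)$. Apply Lemma 5.1 to

$$
\nu_t=\mu+\epsilon(\Lambda g+\tilde a+t\tilde b)
$$

with $\epsilon>0$ sufficiently small. ∎

### 5.2 Palettes requiring superpolynomially many snapshots

The next two lemmas are forms of known results: the exponential bound for parametric minimum cuts [7, 14], and the existence of large complete minors in three-dimensional grids [18]. We prove the versions we need.

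**Lemma 5.3.** *For every $k\ge0$, there is a function*

$$
E(z,t)=\sum_{i=1}^{2k}(a_i+tb_i)z_i+\sum_{i<j}J_{ij}z_iz_j,\qquad J_{ij}\ge0,
$$

*such that $\max_{z\in\{0,1\}^{2k}}E(z,t)$ has at least $2^k$ pieces on $[-1,1]$.*

*Proof.* We construct $2^k$ parameters $t_r\in(-1,1)$ at which the maximizers are unique and pairwise distinct. Their affine functions are then distinct, and each is maximal on an open interval. The case $k=0$ is trivial.

For the induction step, add two binary variables $\zeta,\zeta'$ and consider

$$
E(z,2t)+\Lambda t(\zeta-\zeta')+\sum_i\big[b_i^+(2\zeta'-1)+b_i^-(2\zeta-1)\big]z_i,
$$

where $b_i^\pm=\max(\pm b_i,0)$. All quadratic coefficients remain nonnegative. This expression equals $E(z,2t-1)+\Lambda t$ when $(\zeta,\zeta')=(1,0)$, and $E(z,2t+1)-\Lambda t$ when $(\zeta,\zeta')=(0,1)$.

For sufficiently large $\Lambda$, the first choice is forced at every $t=(t_r+1)/2>0$, and the second at every $t=(t_r-1)/2<0$. The number of distinct unique maximizers doubles. ∎

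**Lemma 5.4.** *The complete graph on $\ell^3$ nodes is a minor of $\Gamma_{4\ell^2}^3$.*

*Proof.* Index the nodes by $(g,i)$, with $0\le g<\ell$ and $0\le i<\ell^2$. Give $(g,i)$ the vertical grid line above $(2i,2(i+g))$.

Reserve two consecutive horizontal layers for each ordered pair $(g,g')$, including $g=g'$. In the lower layer, give each $(g,i)$ the line $x_1=2i+1$. In the upper layer, give each $(g',i')$ the line $x_2=2(i'+g')+1$.

Every horizontal line is adjacent to its owner's vertical line and, by parity, meets no vertical line. The sets obtained are thus disjoint and connected. The sets of $(g,i)$ and $(g',i')$ are adjacent where their lines cross in the two reserved layers. Taking a spanning tree of each set completes the proof. ∎

**Theorem 5.5.** *There is $c>0$ such that the following holds for all sufficiently large $N$. For every positive probability vector $\mu$ on $\Gamma_N^D$, there are palettes $\nu_0,\nu_1$, arbitrarily close to $\mu$, for which exactness requires at least*

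$$
N^{c\log N}\ \text{ snapshots if }D=2,\qquad
2^{cN^{3/2}}\ \text{ snapshots if }D=3.
$$

*Proof. Dimension three.* Put $\ell=\lfloor\sqrt{N/48}\rfloor$ and $k=\lfloor(\ell^3-1)/2\rfloor$. Let $H$ have a root $o$, nodes $1,\dots,2k$, and a node $ij$ for each pair $i<j$. Its arcs are $o\to i$, $ij\to i$ and $ij\to j$.

This graph is obtained from a complete graph on $2k+1$ nodes by subdividing some edges once. By Lemma 5.4 and a dilation by two, it is a minor of $\Gamma_{8\ell^2}^3$. With the normalization $z_o=0$, the set $Z(H)$ is described by

$$
0\le z_i\le1,\qquad \max(z_i,z_j)-1\le z_{ij}\le\min(z_i,z_j).
$$

We may therefore take $\omega=2$.

With the coefficients of Lemma 5.3, maximize

$$
\sum_i(a_i+tb_i)(z_i-z_o)+\sum_{i<j}J_{ij}(z_{ij}-z_o)
$$

over $Z(H)$. Since $J_{ij}\ge0$, we may take $z_{ij}=\min(z_i,z_j)$. The objective is then the average, over $s\in(0,1)$, of $E(\cdot,t)$ at the binary vectors $(\mathbf 1_{z_i>s})_i$. Its maximum is consequently the maximum in Lemma 5.3. After rescaling $t$, Lemma 5.2 gives a function $I$ with at least $2^k$ pieces.

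*Dimension two.* We use two published results.

- There are simple planar directed acyclic graphs with $k$ nodes, a source, a sink and arc lengths affine in $t$, whose shortest source–sink path length has $k^{\Omega(\log k)}$ linear pieces [12].
- A planar graph with $O(k)$ nodes and edges is a minor of a square grid of side $O(k)$ [16]. By subdivision, this also applies to multigraphs.

Take a graph from the first result, and delete everything that lies on no source–sink path. Rescale $t$ so that all breakpoints lie in $(0,1)$. Fix a plane embedding and the indicator $f^0$ of one source–sink path.

By acyclicity, the unit source–sink flows $0\le f\le1$ form the convex hull of the path indicators. The difference $f-f^0$ is a circulation. In a connected plane graph, circulations are exactly the differences of functions on the faces. The unit flows are therefore parametrized by

$$
f_e=f_e^0+z_{\mathrm{left}(e)}-z_{\mathrm{right}(e)}\in[0,1].
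$$

Orient the dual edge from right to left when $f_e^0=0$, and in the opposite direction when $f_e^0=1$. After discarding loops, these constraints define $Z(H)$ for a connected planar multigraph $H$ of size $O(k)$.

The negative of the shortest path length is thus a function $h$ as in Lemma 5.2, plus an affine function. Connectedness gives $\omega=O(k)$, and the second result gives $m=O(k)$. Lemma 5.2 applies with $k$ a sufficiently small constant multiple of $\sqrt N$, and yields $N^{\Omega(\log N)}$ pieces.

In both dimensions, Proposition 2.1 concludes the proof. ∎

**Remark 5.6.** Theorem 5.5 is asymptotic, and its palettes must have finely graded weights. On the grid, dual vertices are integral up to an additive shift. If the palette weights are multiples of $1/P$, the slopes of $I$ belong to $P^{-1}\mathbb Z\cap[-\|\mathbf C\|_\infty,\|\mathbf C\|_\infty]$. Then $2P\|\mathbf C\|_\infty+2$ snapshots suffice. For histograms of images with $P$ pixels, exactness therefore costs at most linearly many snapshots in $P$, but it admits no polynomial bound in the number of color bins alone.
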